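# BALANCED PENALTIES FOR N-PERSON DIFFERENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The penalty method of Chen, Mills, Zheng and Shaw for N-person differential games has a parameter $\varepsilon_0$ for the state equation and a parameter $\varepsilon_i$ for each player. We ask how these should be related when finite elements are used. For smooth linear-quadratic games with a unique open-loop equilibrium and comparable $\varepsilon_1,\dots,\varepsilon_N$, the rule $1/\varepsilon_0=1/\varepsilon_1+\dots+1/\varepsilon_N$ yields convergence of order $2\mu/3$ on any spaces of approximation order $\mu$. No smallness or inf-sup hypothesis is needed. The earlier estimate was conditional and of order $\mu/2$. The rule is sharp. On a one-parameter family of games, with $\varepsilon_1=\dots=\varepsilon_N\ge\varepsilon_0$ and equal-order elements, the best worst-case order is $2\mu/3$ under the rule, $\mu/2$ for any smaller fixed ratio $\varepsilon_0/\varepsilon_1$, and zero for any larger one, including equal parameters.

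## §0. Introduction

Chen and Zheng [5] characterized the equilibria of a differential game by a min-max problem for the Nikaido–Isoda function [8]. That problem contains $N+1$ copies of the state equation. Chen, Mills, Zheng and Shaw [4] penalized all the copies, extended Polyak's convergence theorem [9], and discretized by finite elements. Assuming small control matrices and a uniform discrete inf-sup condition (H2), they bounded the error by $C(h^\mu/\min\varepsilon_j+\max\varepsilon_j)$. This led them to the choice $\varepsilon_0=\dots=\varepsilon_N=h^{\mu/2}$.

For optimal control, the interplay of penalty and mesh has been studied in [3], [7]. For convex minimization in general, bounds of the type $\varepsilon+h^\mu\varepsilon^{-1/2}$ go back to Babuška [1]; see [2] for the underlying phenomenon of locking. Penalty methods for games with coupled constraints are treated in [6]. The functional of [4] differs from these in having penalties of both signs. To our knowledge, the effect of their *ratios* on the discrete problem has not been examined.

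Our first aim is to show that the discrete problem is governed by the imbalance
$$\frac1{\varepsilon_0}-\sum_{i=1}^N\frac1{\varepsilon_i}.$$
The reason is that part of the residual of the state equation cannot be cancelled by any discrete state. This part is charged once with weight $1/\varepsilon_0$, and is credited back to the players with weights $1/\varepsilon_i$. Our second aim is to find the exact price of an imbalance. Throughout, the costs are quadratic, the controls are unconstrained and $N$ is fixed.

The following notation is used:

$\|\cdot\|$ and $\|\cdot\|_\ell$ are the norms of $L^2(0,T)$ and $H^\ell(0,T)$, and $\|\cdot\|_{-\ell}$ is the norm dual to $\|\cdot\|_\ell$;

$H^1_{0n}=\{x\in H^1(0,T;\mathbb R^n):x(0)=0\}$, $\quad U=\prod_i L^2(0,T;\mathbb R^{m_i})$, $\quad H=H^1_{0n}\times U\times[H^1_{0n}]^N\times U$;

$\mathcal Lx=\dot x-Ax$, an isomorphism of $H^1_{0n}$ onto $L^2$, and $Bu=\sum_iB_iu_i$;

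$X=(x^1,\dots,x^N)$, and $v^i$ is $u$ with $u_i$ replaced by $v_i$;

$c,C$ are positive constants independent of $h$ and the $\varepsilon_j$, and $\asymp$ means equality up to such factors.

The plan is as follows.

In §1, the discrete min-max problem is reduced to a minimization over the controls.

In §2, we prove solvability and an error bound when the imbalance is not too negative.

In §3, we give a family of games on which this bound is attained for nonnegative imbalance. On the same family, the discrete problem breaks down for sufficiently negative imbalance.

The resulting orders for two standard choices of spaces are compared in §4.

## §1. The Discrete Penalty Problem. Elimination of the States.

Consider the game
$$\mathcal Lx=Bu+f,\qquad J_i(x,u)=\tfrac12\|C_ix-z_i\|^2+\tfrac12\langle M_iu_i,u_i\rangle,\quad 1\le i\le N. \tag{1.1}$$
The penalized functional of [4] is
$$J_\varepsilon=\sum_i\big[J_i(x,u)-J_i(x^i,v^i)\big]+\frac1{\varepsilon_0}\|\mathcal Lx-Bu-f\|^2-\sum_i\frac1{\varepsilon_i}\|\mathcal Lx^i-Bv^i-f\|^2. \tag{1.2}$$
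Given finite-dimensional spaces $S_h^0\subset H^1_{0n}$ and $U_h=\prod_iS_h^i\subset U$, the discrete problem is
$$\min_{(x,u)\in S_h^0\times U_h}\ \max_{(X,v)\in[S_h^0]^N\times U_h}J_\varepsilon(x,u;X,v). \tag{1.3}$$
Its stationary points solve a linear system [4, (2.18)], whose matrix we call the stiffness matrix.

We work under four hypotheses, for an integer $\mu\ge1$.

(A1) $A,B_i,C_i,M_i\in W^{\mu,\infty}$ and $f,z_i\in H^\mu$. The $M_i(t)$ are symmetric and uniformly positive definite.

(A2) For $f=0$ and $z_1=\dots=z_N=0$, the only open-loop equilibrium is $u=0$.

(A3) For $x\in H^{\mu+1}\cap H^1_{0n}$ and $u\in H^\mu$,
$$\inf_{x_h\in S_h^0}\|x-x_h\|_1\le Ch^\mu\|x\|_{\mu+1},\qquad \inf_{u_h\in U_h}\|u-u_h\|\le Ch^\mu\|u\|_\mu .$$

(A4) $\varepsilon\equiv\max_{0\le j\le N}\varepsilon_j\le1$, and $\varepsilon_i\ge\varepsilon/\kappa$ for $1\le i\le N$, with $\kappa$ fixed.

Put
$$\rho=\frac2\varepsilon,\qquad\rho_j=\frac2{\varepsilon_j},\qquad\sigma=\rho_0-\sum_{i=1}^N\rho_i,\qquad \omega=\sup_{0\ne u\in U_h}\ \inf_{x\in S_h^0}\frac{\|\mathcal Lx-Bu\|}{(\sum_i\langle M_iu_i,u_i\rangle)^{1/2}}. \tag{1.4}$$
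Thus $\sigma$ is twice the imbalance. The number $\omega\le C$ measures the mismatch between the control and state spaces. Replacing $u_i$ by $M_i^{1/2}u_i$ preserves (A1)–(A4) and $\omega$, so we take $M_i=I$ from now on.

In the variable $w=\mathcal Lx$, the state costs are $\Phi_i(w)=\frac12\|C_i\mathcal L^{-1}w-z_i\|^2$. Let $\Phi_0=\sum_i\Phi_i$, and write $\nabla\Phi_j(w)=K_jw-k_j$. Each $K_j$ is symmetric and nonnegative, and maps $H^\ell$ boundedly into $H^{\ell+1}$ for $0\le\ell\le\mu$. Also $k_j\in H^\mu$. By duality, $\|K_jw\|\le C\|w\|_{-1}$.

A control $\hat u$ is an equilibrium exactly when
$$\hat u_i+B_i^*\big(K_i(B\hat u+f)-k_i\big)=0,\qquad1\le i\le N. \tag{1.5}$$
The linear part $\hat G$ of (1.5) is the identity plus a compact operator.

**Remark 1.1.** By the Fredholm alternative, (A2) says that $\hat G$ is invertible. It is therefore equivalent to the existence of a unique equilibrium. We assume neither that the $B_i$ are small nor that the $C_i^*C_i$ are invertible. The constants in §2 depend only on $N,T,\mu,\kappa$, the dimensions, the bounds in (A1) and (A3), and $\|\hat G^{-1}\|$. □

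Let $\hat x$ be the equilibrium state. The error of a discrete point is
$$\mathcal E=\|(x,u;X,v)-(\hat x,\hat u;\hat x,\dots,\hat x,\hat u)\|_H .$$

Let $P$, $\Pi_i$, $\Pi$ be the $L^2$-orthogonal projections onto $\mathcal LS_h^0$, $S_h^i$, $U_h$. Set
$$Q=I-P,\qquad E=QB|_{U_h},\qquad E_i=QB_i|_{S_h^i},\qquad\boldsymbol\rho=\operatorname{diag}(\rho_1,\dots,\rho_N).$$
Then $\|E\|=\omega$. For $y\in L^2$, define
$$\tilde\Phi_j(y)=\min_{w\in\mathcal LS_h^0}\Big[\Phi_j(w)+\frac{\rho_j}2\|w-Py\|^2\Big].$$
The minimizer is $Py-\rho_j^{-1}p_j(y)$, where $p_j=\nabla\tilde\Phi_j$ is determined by
$$(I+\rho_j^{-1}PK_jP)\,p_j(y)=P(K_jPy-k_j). \tag{1.6}$$
The linear part of $p_j$ is $\tilde K_j=(I+\rho_j^{-1}PK_jP)^{-1}PK_jP\ge0$. Since $K_0=\sum_iK_i$ and $k_0=\sum_ik_i$,
$$q(y)\equiv p_0(y)-\sum_ip_i(y)=\sum_i\rho_i^{-1}PK_ip_i(y)-\rho_0^{-1}PK_0p_0(y). \tag{1.7}$$
The linear part $R$ of $q$ is therefore symmetric and satisfies
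$$|\langle Ry,y'\rangle|\le C\varepsilon\|Py\|_{-1}\|Py'\|_{-1}. \tag{1.8}$$

For $u\in U_h$, write $y=Bu+f$ and
$$g_i(u)=u_i+\Pi_iB_i^*p_i(y)+\rho_iE_i^*Qy .$$
The linear part of $g=(g_1,\dots,g_N)$ is
$$G=I+\mathcal K+\boldsymbol\rho E^*E,\qquad(\mathcal Ku)_i=\Pi_iB_i^*\tilde K_iBu .$$
Let $D$ be the block diagonal part of $G$. It is symmetric, and $I\le D\le C(1+\rho\omega^2)I$.

**Lemma 1.2.** *For $u\in U_h$,*
$$V(u)\equiv\min_x\max_{X,v}J_\varepsilon=\tfrac12\|D^{-1/2}g(u)\|^2+\frac\sigma2\|Qy\|^2+\tilde\Phi_0(y)-\sum_i\tilde\Phi_i(y). \tag{1.9}$$
*The extremum is attained only at*
$$v=u-D^{-1}g(u),\qquad\mathcal Lx=Py-\rho_0^{-1}p_0(y),\qquad\mathcal Lx^i=Py^i-\rho_i^{-1}p_i(y^i), \tag{1.10}$$
*where $y^i=Bv^i+f$. The gradient and Hessian of $V$ are*
$$\nabla V(u)=G^*D^{-1}g(u)+\sigma E^*Qy+\Pi B^*q(y),\qquad\mathcal A=G^*D^{-1}G+\sigma E^*E+\Pi B^*RB. \tag{1.11}$$
*The stiffness matrix is singular if and only if $\mathcal A$ is.*

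**Proof:** For $w\in\mathcal LS_h^0$ we have $\|w-y\|^2=\|w-Py\|^2+\|Qy\|^2$. Put
$$\Psi_i(u)=\tfrac12\|u_i\|^2+\tilde\Phi_i(y)+\tfrac{\rho_i}2\|Qy\|^2 .$$
Eliminating the $N+1$ states from (1.2) leaves
$$\sum_i[\Psi_i(u)-\Psi_i(v^i)]+\frac\sigma2\|Qy\|^2+\tilde\Phi_0(y)-\sum_i\tilde\Phi_i(y).$$
As a function of $u_i$, $\Psi_i$ has gradient $g_i$ and Hessian $D_i$. Maximizing over $v$ gives (1.9) and (1.10), and differentiation gives (1.11).

For fixed $u$, the functional $J_\varepsilon$ is the sum of a strictly convex function of $x$ and a strictly concave function of $(X,v)$. Hence the corresponding block of the stiffness matrix is invertible, and its Schur complement is $\mathcal A$. □

It is familiar that gap functions of quadratic games are squared residuals; compare [10]. The point of (1.9) is its second term.

## §2. Stability and Rate of Convergence.

Define
$$\alpha=(1+\rho\omega^2)^{1/2},\quad\beta=(1+|\sigma|\omega^2)^{1/2},\quad\Lambda_0=1+\frac{\rho\omega}\alpha,\quad\Lambda=\Lambda_0+\frac{\alpha|\sigma|\omega}\beta. \tag{2.1}$$

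**Theorem 2.1.** *Under (A1)–(A4), there are $c,C>0$ with the following property. If*
$$\sigma\omega^2\ge-c\qquad\text{and}\qquad\varepsilon+\Lambda h^\mu\le c,$$
*then the stiffness matrix is nonsingular, (1.3) has a unique solution, and*
$$\mathcal E\le C(\varepsilon+\Lambda h^\mu). \tag{2.2}$$

**Proof:** The following consequences of (2.1) and $\omega\le C$ are used repeatedly:
$$\varepsilon\alpha^2\le C,\qquad\omega\alpha\le C\Lambda_0,\qquad\frac{\rho\omega}\alpha\le\min(\rho\omega,\sqrt\rho)\le\sqrt2\,\frac{\rho\omega}\alpha. \tag{2.3}$$
A bar will denote the undiscretized version of an object in §1, obtained by putting $P=I$, $\Pi=I$ and $E=0$.

**Lemma 2.2.** *For small $\varepsilon$, the operator $\bar G^*$ has a uniformly bounded inverse on $H^\mu$, and the system*
$$\bar D\bar s=\bar g(\bar u),\qquad\bar G^*\bar s+B^*\bar q(B\bar u+f)=0 \tag{2.4}$$
*has a solution with $\|\bar u-\hat u\|_\mu+\|\bar s\|_\mu\le C\varepsilon$. Moreover $\|\hat u\|_\mu\le C$.*

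**Proof:** Both $\hat G-I$ and its adjoint map $H^\ell$ into $H^{\ell+1}$ for $\ell<\mu$. By (A2) and bootstrapping, $\hat G$ and $\hat G^*$ are isomorphisms of $H^\mu$. This bounds $\hat u$.

On $H^\mu$ we have $(I+\rho_j^{-1}K_j)^{-1}=I+O(\varepsilon)$. Hence $\bar G^*=\hat G^*+O(\varepsilon)$, and $\bar D$ is uniformly bounded. By (1.6) and (1.7), the operator and right side of (2.4) differ by $O(\varepsilon)$ from those of
$$\hat G(\bar u-\hat u)-\bar D\bar s=0,\qquad\hat G^*\bar s=0 .$$
This triangular system has a uniformly bounded inverse on $H^\mu\times H^\mu$. A Neumann series completes the proof. □

We next record some consistency estimates. By (A3) and the regularity of $\mathcal L^{-1}$, for functions $\chi$ of the appropriate dimension,
$$\|Q\chi\|,\quad\|(I-\Pi)\chi\|,\quad\|E_i\Pi_i\chi_i\|\ \le\ Ch^\mu\|\chi\|_\mu. \tag{2.5}$$
Write $p_j=p_j(y)$ and $\bar p_j=\bar p_j(\bar y)$. Subtracting $P$ times the barred form of (1.6) from (1.6) gives
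$$(I+\rho_j^{-1}PK_jP)(p_j-P\bar p_j)=PK_j(Py-\bar y)+\rho_j^{-1}PK_jQ\bar p_j .$$
Together with (1.7), this shows that, for $\|\bar y\|_\mu\le C$,
$$\|p_j(y)-\bar p_j(\bar y)\|+\varepsilon^{-1}\|q(y)-\bar q(\bar y)\|\le C(\|y-\bar y\|+h^\mu). \tag{2.6}$$
The same argument with $k_j=0$ compares $\tilde K_j$ with $\bar K_j$. It yields
$$\|G^*\Pi\chi-E^*E\boldsymbol\rho\Pi\chi-\Pi\bar G^*\chi\|\le Ch^\mu\|\chi\|_\mu. \tag{2.7}$$

The stability estimate is measured in the quantity $|e|_*=\|D^{-1/2}Ge\|$. Its proof adapts the duality argument of Schatz [11].

**Lemma 2.3.** *If $\varepsilon$ and $\delta\equiv\Lambda_0h^\mu$ are sufficiently small, then $G$ is invertible, and for $e\in U_h$:*

*(i) $\|e\|\le C\alpha|e|_*$ and $\|Ee\|\le C\omega|e|_*$;*

*(ii) $|\langle RBe,Be\rangle|\le\frac14|e|_*^2$;*

*(iii) if $Ge=r+\boldsymbol\rho E^*d$, then $\|e\|\le C(\|r\|+\Lambda_0\|d\|)$ and $\|Ee\|\le C(\|r\|+\|d\|)$.*

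**Proof:** Put $[e]=\|e\|+\sqrt\rho\,\|Ee\|$ and $G_0=I+\boldsymbol\rho E^*E$. By (A4),
$$\langle\rho\boldsymbol\rho^{-1}G_0e,e\rangle\ge\kappa^{-1}\|e\|^2+\rho\|Ee\|^2. \tag{2.8}$$
Hence $G_0$ is invertible, and
$$[e]\le C\|G_0e\|\le C\|Ge\|+C\|PBe\|_{-1}. \tag{2.9}$$

To estimate the last term, take $\psi$ with $\|\psi\|_\mu=1$ and let $\chi=(\bar G^*)^{-1}\psi$. By (2.5) and (2.7),
$$|\langle e,\psi\rangle|\le|\langle Ge,\Pi\chi\rangle|+Ch^\mu(\|e\|+\rho\|Ee\|).$$
By (2.3), $\rho\|Ee\|\le\sqrt2\Lambda_0[e]$. Also
$$\|D^{1/2}\Pi\chi\|^2\le C\big(1+\rho\min(\omega^2,h^{2\mu})\big)\le C,$$
because either $\rho\omega^2\le1$ or $\rho h^{2\mu}\le2\delta^2$. It follows that
$$\|e\|_{-\mu}\le C|e|_*+C\delta[e].$$

Now $PBe=Be-Ee$ and $\|Ee\|\le\sqrt\varepsilon\,[e]$. Ehrling's inequality gives $\|Be\|_{-1}\le\eta\|e\|+C_\eta\|e\|_{-\mu}$ for each $\eta>0$. Therefore
$$\|PBe\|_{-1}\le(\eta+\sqrt\varepsilon+C_\eta\delta)[e]+C_\eta|e|_*. \tag{2.10}$$
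Insert this in (2.9) and use $|e|_*\le\|Ge\|$. Choosing first $\eta$, and then $\varepsilon$ and $\delta$, small, we obtain
$$[e]\le C\|Ge\|\le C\alpha|e|_*. \tag{2.11}$$
In particular $G$ is invertible. Also $\|Ee\|\le C\alpha\min(\omega,\rho^{-1/2})|e|_*\le C\omega|e|_*$, which proves (i).

By (2.10), (2.11) and $\varepsilon\alpha^2\le C$,
$$\sqrt\varepsilon\,\|PBe\|_{-1}\le\big[C(\eta+\sqrt\varepsilon+C_\eta\delta)+C_\eta\sqrt\varepsilon\big]|e|_* .$$
The bracket can be made as small as we please, so (1.8) gives (ii).

For (iii), let $e_0=G_0^{-1}\boldsymbol\rho E^*d$. By (2.8),
$$\kappa^{-1}\|e_0\|^2+\rho\|Ee_0\|^2\le\rho\|d\|\,\|Ee_0\| .$$
Thus $\|Ee_0\|\le\|d\|$ and $\|e_0\|\le C\min(\rho\omega,\sqrt\rho)\|d\|\le C\Lambda_0\|d\|$. Since $G(e-e_0)=r-\mathcal Ke_0$, (2.11) gives
$$[e-e_0]\le C(\|r\|+\Lambda_0\|d\|).$$
As $\Lambda_0\le2\sqrt\rho$, both assertions follow. □

We return to the theorem. If $-c\le\sigma\omega^2<0$ with $c$ small, then (i) gives $|\sigma|\,\|Ee\|^2\le\frac14|e|_*^2$. So by (1.11) and (ii), for either sign of $\sigma$,
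$$\|e\|_{\mathcal A}^2\equiv\langle\mathcal Ae,e\rangle\ge\tfrac14|e|_*^2+|\sigma|\,\|Ee\|^2 .$$
Thus $V$ has a unique minimizer $u^h$, and Lemma 1.2 gives the solvability statements. Using (i) again,
$$\|e\|\le C\alpha\|e\|_{\mathcal A},\qquad\|Ee\|\le C\frac\omega\beta\|e\|_{\mathcal A}. \tag{2.12}$$

We compare $u^h$ with the point $u^\circ\in U_h$ defined by
$$g(u^\circ)=Ds^\circ,\qquad s^\circ=\Pi\bar s .$$
Since $\|\bar s\|_\mu\le C\varepsilon$, (2.5) gives $\|\rho_iE_is_i^\circ\|\le Ch^\mu$. Together with the consistency estimates, this shows that, in $L^2$,
$$Ds^\circ=\Pi\bar D\bar s+O(h^\mu),\qquad g(\Pi\bar u)=\Pi\bar g(\bar u)+O(h^\mu)+\boldsymbol\rho E^*Q(B\Pi\bar u+f).$$
Here $\|Q(B\Pi\bar u+f)\|\le Ch^\mu$. By the first equation of (2.4), $G(u^\circ-\Pi\bar u)$ has the form in (iii) with $\|r\|+\|d\|\le Ch^\mu$. Writing $y^\circ=Bu^\circ+f$, we conclude that
$$\|u^\circ-\bar u\|\le C\Lambda_0h^\mu,\qquad\|Qy^\circ\|\le Ch^\mu. \tag{2.13}$$

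By (1.11),
$$\nabla V(u^\circ)=G^*s^\circ+\sigma E^*Qy^\circ+\Pi B^*q(y^\circ).$$
Subtract $\Pi$ times the second equation of (2.4), and apply (2.6), (2.7) and (2.13). This gives
$$|\langle\nabla V(u^\circ),e\rangle|\le C\varepsilon\Lambda_0h^\mu\|e\|+C(1+|\sigma|)h^\mu\|Ee\| .$$
Take $e=u^h-u^\circ$, so that $\mathcal Ae=-\nabla V(u^\circ)$. Then (2.12) and (2.3) yield
$$\alpha\|e\|_{\mathcal A}\le Ch^\mu\Big(\varepsilon\alpha^2\Lambda_0+\alpha\omega+\frac{\alpha|\sigma|\omega}\beta\Big)\le C\Lambda h^\mu .$$
With (2.12), (2.13) and Lemma 2.2, we get $\|u^h-\hat u\|\le C(\varepsilon+\Lambda h^\mu)$.

By (1.10), $u^h-v^h=s^\circ+D^{-1}Ge$. Its norm is at most $C\varepsilon+|e|_*$, so $v^h$ obeys the same bound. Finally, $\mathcal L\hat x=B\hat u+f$ is bounded in $H^\mu$. Hence (1.10) and (2.5) give the same bound for all the states in $H^1$.

This proves Theorem 2.1. □

**Corollary 2.4.** *Assume (A1)–(A4) and*
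$$\frac1{\varepsilon_0}=\frac1{\varepsilon_1}+\dots+\frac1{\varepsilon_N}. \tag{2.14}$$
*Then (1.3) is uniquely solvable, with*
$$\mathcal E\le C(\varepsilon+h^\mu\varepsilon^{-1/2}),$$
*whenever $\varepsilon+h^\mu\varepsilon^{-1/2}$ is sufficiently small. The choice $\varepsilon=h^{2\mu/3}$ gives $\mathcal E\le Ch^{2\mu/3}$.*

**Proof:** Here $\sigma=0$ and $\Lambda\le2\sqrt\rho$. □

**Remark 2.5.** Under (2.14), $J_\varepsilon$ is a Nikaido–Isoda function for the costs $J_i+\varepsilon_i^{-1}\|\mathcal Lx-Bu-f\|^2$, where a deviating player may change the state as well as the control. Implementing the rule changes one number in the scheme of [4]. □

## §3. Instability. Lower Bounds for the Error.

Fix $N\ge2$ and $a\in\mathbb R$. For $0\le\theta\le\frac12$, let $\mathcal G_\theta$ be the game with $n=2$, scalar controls, and
$$A=aI,\quad C_i=I,\quad M_i=1,\quad z_i=0,\quad B_1=b\binom1\theta,\quad B_2=b\binom1{-\theta},\quad B_i=0\ \ (i\ge3).$$
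Here all $K_i$, $i\geq1$, equal one injective operator $K$, which acts componentwise. Since $\hat G=I+B^*KB\ge I$, Theorem 2.1 holds uniformly in $\theta$ for $\|f\|_\mu\le1$.

Take a uniform mesh of size $h$. Let $S_h^0=S\times S$ and $S_h^i=Y$, where $S$ and $Y$ are *any* spaces of piecewise polynomials of degree at most $\mu$ satisfying (A3). Let
$$\varepsilon_0\le\varepsilon_1=\dots=\varepsilon_N=\varepsilon\le1 .$$
We use $P,Q,\Pi,K,\tilde K,R$ also for the scalar operators.

Let $\zeta$ be the bubble function equal to $t^\mu(1-t)^\mu$ in the local coordinate $t\in[0,1]$ of each cell. By scaling, every piecewise polynomial $\psi$ of degree at most $\mu+1$ satisfies
$$\|\zeta\psi\|\le\|\psi\|,\qquad\|\zeta\psi\|_\mu\le Ch^{-\mu}\|\psi\|,\qquad\langle\zeta\psi,\psi\rangle\ge c_\mu\|\psi\|^2, \tag{3.1}$$
with $0<c_\mu\le1$. We fix any $b>0$ with $b^2\|K\|\le c_\mu/2$. In particular, the control matrices may be as small as one likes.

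Let $\mathcal E^*$ be the supremum of the error of the discrete stationary point over $0\le\theta\le\frac12$ and $\|f\|_\mu\le1$. We put $\mathcal E^*=\infty$ if the stiffness matrix is singular for some $\theta$. As shown below, $\omega$ does not depend on $\theta$.

**Theorem 3.1.** *For these games and spaces, and all sufficiently small $h$, the following hold.*

*(i) Suppose $\sigma\omega^2\le-C$, with $C$ sufficiently large. Put $\theta_*=\frac13\min(1,-\sigma/\rho)^{1/2}$. Then for $\mathcal G_{\theta_*}$ and every $f$, the value of (1.3) is $-\infty$. Moreover, the stiffness matrix is singular for some $\theta\in(0,\theta_*)$.*

*(ii) $\mathcal E^*\ge c\varepsilon$. For each fixed $\theta$ and $f\ne0$, every stationary point has $\mathcal E\ge c\varepsilon$; here $c$ and the bound on $h$ may depend on $\theta$ and $f$.*

*(iii) If $\sigma\ge0$, then $\mathcal E^*\ge c(\varepsilon+\Lambda h^\mu)$.*

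*(iv) For $\mathcal G_0$, the discrete inf-sup constant of the Hessian of $J_\varepsilon$, in the norm of $H$, is at most $C/(1+\rho\omega^2)$.*

**Proof:** Let $E_0=bQ|_Y$ and $\nu=\|E_0\|$. Since
$$Eu=\big(E_0(u_1+u_2),\ \theta E_0(u_1-u_2)\big),$$
we have $\omega=\sqrt2\,\nu$. Choose a unit vector $\varphi\in Y$ with $E_0^*E_0\varphi=\nu^2\varphi$, and put $\xi=\rho\nu^2$.

Identify $u\in Y$ with $2^{-1/2}(u,-u,0,\dots,0)\in U_h$. The image of this vector under $B$ is $(0,\sqrt2\,b\theta u)$. The resulting subspace of $U_h$ is invariant under the symmetric operators $G$, $D$ and $\mathcal A$. Put $Z=b^2\Pi\tilde K|_Y$, where $\tilde K=\tilde K_1$, so that $\|Z\|\le c_\mu/2$. On this subspace,
$$G=I+2\theta^2(Z+\rho E_0^*E_0),\qquad D=I+(1+\theta^2)(Z+\rho E_0^*E_0),$$
$$\mathcal A=GD^{-1}G+2\theta^2\sigma E_0^*E_0+2\theta^2b^2\Pi R. \tag{3.2}$$

Let $\lambda=1+(1+\theta^2)\xi$, so that $\alpha^2/2\le\lambda\le\alpha^2$. We have
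$$D\varphi=\lambda\varphi+(1+\theta^2)Z\varphi,\qquad(1+\theta^2)G=2\theta^2D+(1-\theta^2)I .$$
These identities give
$$D^{-1}G\varphi=\lambda^{-1}\big[(1+2\theta^2\xi)\varphi+r\big],\qquad r=-(1-\theta^2)D^{-1}Z\varphi,\qquad\|r\|\le c_\mu/2. \tag{3.3}$$

(i) Put $\gamma=-\sigma/\rho$. Then $0<\gamma\le N-1$ and $\gamma\xi=|\sigma|\omega^2/2$. For $\theta=\theta_*$ and $C$ large,
$$\theta^2\xi\ge\frac{\gamma\xi}{9(N-1)}\ge\frac32 .$$
By (3.2), (3.3) and $\|R\|\le C\varepsilon$, with a constant $C'$ independent of $\theta$,
$$\langle\mathcal A\varphi,\varphi\rangle\le\frac{(\frac32+2\theta^2\xi)^2}\lambda-2\gamma\theta^2\xi+C'\theta^2\le\theta^2(9\theta^2\xi-2\gamma\xi+C')\le\theta^2(C'-\gamma\xi).$$
This is negative for $C$ large, so $\inf V=-\infty$.

At $\theta=0$, the operator (3.2) equals $D^{-1}$, which is positive definite. Its least eigenvalue is continuous in $\theta$, and so vanishes somewhere in $(0,\theta_*)$. Lemma 1.2 now applies.

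(ii) Let $\hat y=B\hat u+f=\mathcal L\hat x$. If $f\ne0$, then $\hat y\ne0$, because $\hat u=-B^*K\hat y$. Since $PKP\hat y\to K\hat y\ne0$, we have $\|\tilde K\hat y\|\ge c$ for small $h$, uniformly in $\varepsilon\le1$. By (1.10),
$$\rho^{-1}\|\tilde Ky^1\|=\|P(\mathcal Lx^1-y^1)\|\le C\mathcal E .$$
Also $\|y^1-\hat y\|\le C\mathcal E$. Hence $c\le C(1+\rho)\mathcal E$, which proves (ii).

(iii) We first show that $\mathcal E^*\ge ch^\mu$. Let $\psi$ be a unit piecewise polynomial of degree $\mu+1$, orthogonal to all those of degree at most $\mu$. Take $\theta=0$ and $f=(0,ch^\mu\zeta\psi)$, with $c$ so small that $\|f\|_\mu\le1$. The second component of $\mathcal L\hat x$ is $ch^\mu\zeta\psi$, while every element of $\mathcal LS$ is orthogonal to $\psi$. The claim follows from (3.1).

If $\omega=0$, then $\Lambda=1$ and we are done by (ii). Otherwise put
$$\psi=E_0\varphi/\nu,\qquad\theta=\frac1{2\alpha\beta},\qquad f=(0,f_2),\quad f_2=ch^\mu\zeta\psi .$$
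The unit vector $\psi$ is a piecewise polynomial of degree at most $\mu$. By (3.1), we can fix $c$ so that $\|f\|_\mu\le1$. Then $d\equiv\langle f_2,\psi\rangle$ satisfies $d\asymp h^\mu$ and $d\ge c_\mu\|f_2\|$.

Since $\theta^2\xi\le\frac18$, the operator $G$ has norm at most $2$ on our subspace. Thus (3.2) and (3.3) give
$$\|\mathcal A\varphi\|\le C/\lambda+\theta^2\sigma\omega^2+C\theta^2\le C/\alpha^2. \tag{3.4}$$
The vector $g(0)$ also lies in the subspace, and equals $\sqrt2\,\theta(b\Pi\tilde Kf_2+\rho E_0^*f_2)$. By (1.11),
$$\langle\nabla V(0),\varphi\rangle=\langle g(0),D^{-1}G\varphi\rangle+\sqrt2\,\theta\sigma\nu d+\sqrt2\,\theta b\langle Rf_2,\varphi\rangle .$$
In (3.3) we have $|\langle f_2,E_0r\rangle|\le\nu d/2$. Using also $\varepsilon\le C/\alpha^2$, we obtain
$$\langle\nabla V(0),\varphi\rangle\ge\sqrt2\,\theta\nu d\Big(\frac\rho{2\alpha^2}+\sigma\Big)-\frac{Ch^\mu}{\alpha^2}. \tag{3.5}$$

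A stationary point satisfies $\langle u^h,\mathcal A\varphi\rangle=-\langle\nabla V(0),\varphi\rangle$. Also $\|\hat u\|\le C\|f\|\le Ch^\mu$. So (3.4) and (3.5) imply
$$\|u^h-\hat u\|\ge c\Big(\frac{\rho\omega}{\alpha\beta}+\frac{\alpha\sigma\omega}\beta\Big)h^\mu-Ch^\mu .$$
The expression in parentheses is at least $c(\Lambda-1)$. Indeed, if $\sigma\omega^2\le1$, then $\beta\le\sqrt2$. If $\sigma\omega^2\ge1$, then
$$\frac{\alpha\sigma\omega}\beta\ge\frac\alpha{2\omega}\ge\frac{\rho\omega}{2\alpha}.$$
Thus $\mathcal E^*\ge c\Lambda h^\mu-Ch^\mu$. Combining this with $\mathcal E^*\ge ch^\mu$ and (ii) proves (iii).

(iv) Take $\theta=0$, $f=0$ and $u=\varphi$. Complete $u$ by (1.10) to a discrete point $\Xi=(x,u;X,v)$, so that $\|\Xi\|_H\ge1$. At $\Xi$, the derivatives of $J_\varepsilon$ in $x$, $X$ and $v$ vanish. Hence the Hessian form of $J_\varepsilon$ at the pair $(\Xi,\Xi')$ equals $\langle\mathcal A\varphi,u'\rangle$, for every discrete $\Xi'=(x',u';X',v')$. By (3.2) and (3.3), $\|\mathcal A\varphi\|\le C/\alpha^2$. □

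**Remark 3.2.** It is remarked in [4, §2] that (H2) holds when the $B_i$ are small. By (iv), it fails for $\mathcal G_0$ whenever $\varepsilon/\omega^2\to0$, however small the fixed number $b$ is. This includes the balanced choice (2.14). So Corollary 2.4 cannot be obtained by verifying (H2). □

## §4. Examples. Comparison of Parameter Choices.

We keep the setting of §3. Let $P'$ be the projection onto all piecewise polynomials of degree at most $\mu-1$.

**Example 1** (Equal-order elements). Let $Y$ consist of the continuous piecewise polynomials of degree $\mu$, and let $S=\{x\in Y:x(0)=0\}$. Then $\omega\asymp1$.

To see this, let $u\in Y$ be a unit vector that is a multiple of the Legendre polynomial of degree $\mu$ on each cell. The signs are chosen to make it continuous. Choose $x\in S$ with $\mathcal Lx=Pu$. Then $\|x\|_1\le C$, and since $P'u=0$,
$$\|Qu\|\ge\langle u-\dot x+ax,u\rangle=1+a\langle x-P'x,u\rangle\ge1-Ch .$$

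**Example 2** (Splines). Let $S$ consist of the $C^{\mu-1}$ splines of degree $\mu$ that vanish at $0$. Let $Y=\{\dot x:x\in S\}$, and suppose $a\ne0$. The degrees used in the computations of [4] correspond to $\mu=2$. Here $\omega\asymp h$.

For the upper bound, given $u\in Y$, put $x=\mathcal L^{-1}u$ and $x_h=\int_0^t(u+a\Pi x)\in S$. Then
$$\|\mathcal Lx_h-u\|\le C\|x-\Pi x\|\le Ch\|u\| .$$

For the lower bound, let $u\in Y$ be an interior B-spline of unit norm, and choose $x\in S$ with $\mathcal Lx=Pu$. Then $\|x\|\le C\|u-Qu\|_{L^1}\le Ch^{1/2}$, and hence $\|u-\dot x\|\le Ch^{1/2}$. With derivatives taken cell by cell, the inverse inequality gives
$$h^{\mu-1}\|x^{(\mu)}\|\ge h^{\mu-1}\|u^{(\mu-1)}\|-Ch^{1/2}\ge c .$$
Since $u-\dot x$ lies in the range of $P'$,
$$\|Qu\|\ge|a|\,\|(I-P')x\|\ge ch^\mu\|x^{(\mu)}\|\ge ch .$$

Now fix the ratio $\varepsilon_0/\varepsilon\in(0,1]$ and minimize $\mathcal E^*$ over $\varepsilon$. There are three cases.

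- If $\varepsilon_0=\varepsilon/N$, then $\Lambda\asymp1+\min(\omega/\varepsilon,\varepsilon^{-1/2})$.
- If $\varepsilon_0<\varepsilon/N$, then $\sigma\asymp\rho$ and $\Lambda\asymp1+\omega/\varepsilon$.
- If $\varepsilon_0>\varepsilon/N$, then Theorem 3.1(i) forces $\varepsilon\ge c\omega^2$, so $\mathcal E^*\ge c\omega^2$ by (ii). In Example 2, Theorem 2.1 applies when $\varepsilon$ is a large multiple of $h^2$, and gives $\mathcal E^*\le C(h^2+h^{\mu-1})$.

In the first two cases, the bounds of Theorems 2.1 and 3.1(iii) match. We arrive at the following exact orders.

| | $\varepsilon_0<\varepsilon/N$ | $\varepsilon_0=\varepsilon/N$ | $\varepsilon_0>\varepsilon/N$ |
|---|---|---|---|
| Example 1, $\mu\ge1$ | $h^{\mu/2}$ | $h^{2\mu/3}$ | no convergence |
| Example 2, $\mu\ge3$ | $h^{(\mu+1)/2}$ | $h^{2\mu/3}$ | $h^2$ |

*Table 1: The order of $\inf_\varepsilon\mathcal E^*$ for a fixed ratio $\varepsilon_0/\varepsilon$.*

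The first two columns are worst-case statements over $\theta$ and $f$, and a particular game may do better. The obstruction in the last column occurs for a single game. With equal parameters, take $\mathcal G_{1/3}$ and any fixed $f\ne0$. By Theorem 3.1(i) and (ii), whenever (1.3) has a solution, its error is at least $c\omega^2$. For the choice $\varepsilon_0=\dots=\varepsilon_N=h^{\mu/2}$ of [4], the value of (1.3) is $-\infty$ for all small $h$. This happens for every $\mu$ in Example 1, and for $\mu\ge5$ in Example 2.

Finally, in Example 1 the balance is necessary even when the ratio is allowed to vary with $h$. Suppose $\mathcal E^*\le Ch^{2\mu/3}$. Theorem 3.1(i) and (ii) give $\sigma\ge-C$ and $\varepsilon\le Ch^{2\mu/3}$. If $\sigma\ge1$, then (iii) gives $(\sigma/\varepsilon)^{1/2}h^\mu\le Ch^{2\mu/3}$, and so $\sigma\le C$. Thus $\sigma$ is bounded, that is,
$$\varepsilon_0=\frac\varepsilon N+O(\varepsilon^2).$$
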